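# Minimal sample sets for order-2 approximations of Hessians and higher derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines, for all $n$ and $k$, the least number of function evaluations needed for an order-2 accurate approximation of the $k$th derivative tensor of a function of $n$ variables. No symmetry or other structure is assumed of the sample set. The same number is optimal for adaptive, nonlinear methods that sample locally and tolerate noise.

For $n\ge2$ and even $k$, every sample set of minimal size is proved to be centrally symmetric, and all such sets are described. The case $k=2$ settles the minimal poised set problem for the generalized centered simplex Hessian. The exact cost of any block of Hessian columns is also found.

## 1 Introduction

Model-based derivative-free optimization replaces derivatives by approximations built from function values [5]. When evaluations are expensive, the size of the sample set is the main cost. For order-1 accuracy the optimal size is classical: the tensor $\nabla^kf(x^0)$ requires $\binom{n+k}{k}$ points. In one variable, order 2 costs nothing more, since any $k+1$ distinct offsets with zero sum achieve it [17]. In several variables, the usual way to reach order 2 is to center the formula.

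Hare, Jarry-Bolduc and Planiden [11] introduced the generalized simplex Hessian (GSH), which has order 1, and the generalized centered simplex Hessian (GCSH), which has order 2. They constructed minimal poised sets for the GSH and asked for those of the GCSH. Small sample sets for the GCSH, for partial Hessians and for higher derivatives are constructed in [12]. Error bounds for related approximations appear in [1, 4], and optimal weights on a given set are studied in [6]. These works leave a basic question open: is centering the cheapest way to obtain order 2, or can an irregular sample set do better?

In this work, we answer this question in every dimension and for every derivative order. The least number of points is

$$
\mu(n,k)=2\sum_{j=0}^{\lfloor k/2\rfloor}\binom{n+k-2j-1}{n-1}-\begin{cases}1,&k\text{ even},\\0,&k\text{ odd},\end{cases}\tag{1}
$$

and centered sets attain it (Theorem 4.2). For $k=1,\dots,5$, this gives $4,7,12,17,24$ in $\mathbb R^2$ and $6,13,26,43,68$ in $\mathbb R^3$. Moreover, optimality forces symmetry. If $n\ge2$ and $k$ is even, then every minimal set is centrally symmetric. The same holds for odd $k$ when the point of interest is not sampled (Theorem 5.1).

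Finite-difference formulas correspond to decompositions into powers of linear forms, so the theory of Waring rank supplies lower bounds [2, 3, 7, 16]; see also [9]. The standard arguments give $\binom{n+k}{k}$ and $2\binom{n+k-1}{k}$. Both fall short of (1) whenever $n,k\ge2$. For $k=2$ the second misses by one point, but for $k\ge3$ the shortfall grows with $n$.

The closest earlier result is Möller's theorem [15]: a cubature rule of degree $2k+1$ for a centrally symmetric positive weight has at least $\mu(n,k)$ nodes. There, the symmetry of the weight controls a whole parity class of coefficients of each polynomial that vanishes on the nodes. A differentiation formula controls only one homogeneous component. We show that one component is enough, so Theorem 4.2 contains Möller's bound (Remark 4.3). The proof is a dimension count in the full Koszul complex. Koszul maps have been used for rank bounds before, notably in [13], but to our knowledge this argument is new.

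The paper is organized as follows. Section 2 gives the notation and the algebraic tools. Section 3 constructs centered sample sets. Section 4 proves the lower bounds. Section 5 classifies the minimal sets and answers the questions about them raised in [11]. Section 6 summarizes the results and states what remains open.

## 2 Preliminaries

Throughout, $n,k\ge1$, and the point of interest is $x^0=0$. We write $\mathcal P_j$ for the real polynomials in $n$ variables of degree at most $j$, and $\mathcal H_j$ for the homogeneous ones of degree $j$. The degree-$j$ component of $p$ is $p_{[j]}$. Set

$$
\mathcal E_k=\mathcal H_k\oplus\mathcal H_{k-2}\oplus\cdots,\qquad d_j=\dim\mathcal H_j=\binom{n+j-1}{j},\qquad m_k=\dim\mathcal E_k .
$$

Let $\varepsilon=1$ if $k$ is odd and $\varepsilon=0$ otherwise. Then $\mu(n,k)=2m_k-1+\varepsilon$.

For a finite set $X\subset\mathbb R^n$, let $I_j$ be the space of polynomials in $\mathcal P_j$ that vanish on $X$. A space $V$ of polynomials *interpolates on* $X$ if the restriction map $V\to\mathbb R^X$ is onto. The set $X$ is *poised for* $V$ if this map is bijective.

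**Definition 2.1 (Order-$N$ poised set).** Let $\mathcal Df$ be a fixed linear function of $\nabla^kf$, such as $\nabla^kf$ itself. A finite set $X\subset\mathbb R^n$ is *order-$N$ poised for* $\mathcal D$ if there are weights $W_x$, taking values in the same space as $\mathcal Df(0)$, such that

$$
\Delta^{-k}\sum_{x\in X}f(\Delta x)\,W_x=\mathcal Df(0)+O(\Delta^N)\qquad(\Delta\to0)
$$

for every $f$ that is $\mathcal C^{k+N}$ near $0$.

**Lemma 2.2.** *The set $X$ is order-$N$ poised for $\mathcal D$ if and only if $\mathcal Dp(0)=0$ for all $p\in I_{k+N-1}$. In particular, $X$ is order-2 poised for $\nabla^k$ if and only if*

$$
p_{[k]}=0\quad\text{for all }p\in I_{k+1}.\tag{2}
$$

*Proof.* For $p\in\mathcal H_j$, the error of the formula is $\Delta^{j-k}\big(\sum_xp(x)W_x-\mathcal Dp(0)\big)$. Order $N$ therefore forces $\sum_xp(x)W_x=\mathcal Dp(0)$ on $\mathcal P_{k+N-1}$. Conversely, this identity gives order $N$ by Taylor's theorem. Weights satisfying the identity exist exactly when $p\mapsto\mathcal Dp(0)$ vanishes on the kernel of restriction to $X$. ∎

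We next recall the Koszul complex in matrix form. Let $\Lambda$ be the exterior algebra of $\mathbb R^n$, which has dimension $2^n$. Let $\Lambda^r$ be its degree-$r$ part, and let $\omega\in\Lambda^0$ be its unit. In the standard basis, let $C_i^\top$ be the matrix of left multiplication by the unit vector $e^i$. Then

$$
C_iC_j+C_jC_i=0,\qquad C_iC_j^\top+C_j^\top C_i=\delta_{ij}\operatorname{Id},\qquad C_i\omega=0 .
$$

The matrix $C(x)=\sum_ix_iC_i$ satisfies $C(x)^2=0$ and $C(x)C(x)^\top+C(x)^\top C(x)=\|x\|^2\operatorname{Id}$. Hence

$$
\ker C(x)=\operatorname{im}C(x)\quad\text{and}\quad\operatorname{rank}C(x)=2^{n-1}\qquad(x\ne0).\tag{3}
$$

**Definition 2.3 (Cycles and boundaries).** For a finite-dimensional space $V$ of polynomials, let $V\otimes\Lambda$ be the space of maps $\mathbb R^n\to\Lambda$ whose coordinates lie in $V$. Define $(KF)(x)=C(x)F(x)$, and set

$$
Z(V)=\{F\in V\otimes\Lambda:KF=0\},\qquad B(V)=K(V\otimes\Lambda).
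$$

Note that $K^2=0$. By the rank–nullity theorem,

$$
\dim Z(V)+\dim B(V)=2^n\dim V.\tag{4}
$$

**Lemma 2.4.** *We have $Z(\mathcal P_{k+2})=B(\mathcal P_{k+1})\oplus\mathbb R\omega$ and*

$$
\dim Z(\mathcal P_{k+2})=2^n\dim\mathcal P_{k+1}-2^nm_k+1-\varepsilon .
$$

*Proof.* Let $L=\sum_iC_i^\top\,\partial/\partial x_i$. The relations above give

$$
KL+LK=\sum_ix_i\frac{\partial}{\partial x_i}+\sum_iC_i^\top C_i ,
$$

which acts on $\mathcal H_j\otimes\Lambda^r$ as multiplication by $j+r$. The operator $K$ maps $\mathcal H_j\otimes\Lambda^r$ into $\mathcal H_{j+1}\otimes\Lambda^{r-1}$. It follows that $Z(\mathcal H_j)=B(\mathcal H_{j-1})$ for $j\ge1$ and that $Z(\mathcal H_0)=\mathbb R\omega$. This proves the first claim.

It also shows that $\dim Z(\mathcal E_{k+1})=\dim B(\mathcal E_k)+\varepsilon$. By (4),

$$
\dim Z(\mathcal P_{k+1})=\dim Z(\mathcal E_k)+\dim Z(\mathcal E_{k+1})=2^nm_k+\varepsilon .
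$$

Applying (4) to $\mathcal P_{k+1}$ and using the first claim gives the second. ∎

## 3 Centered sample sets

We begin with the sets that attain (1).

**Proposition 3.1.** *Let $Y$ be poised for $\mathcal E_k$, with $0\in Y$ if $k$ is even. Then $Y\cup(-Y)$ has $\mu(n,k)$ points and is order-2 poised for $\nabla^k$.*

*Proof.* Every polynomial in $\mathcal E_k$ has the parity of $k$. So $Y$ contains no pair $\pm y$ with $y\neq0$, and $0\notin Y$ if $k$ is odd. This gives the count. If $p\in\mathcal P_{k+1}$ vanishes on $Y\cup(-Y)$, then $\frac12\big(p(x)+(-1)^kp(-x)\big)$ lies in $\mathcal E_k$ and vanishes on $Y$. It is therefore zero, and (2) holds. ∎

The next result gives explicit integer sets for every even order. The construction samples along lattice directions, an idea used for Taylor series in [10]. The accompanying lower bound is an elementary form of the hyperplane argument of [16].

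**Proposition 3.2.** *Every set that is order-$N$ poised for $\nabla^k$ has at least $Nd_k$ points. If $N$ is even, then there is such a set in $\mathbb Z^n$ with $(N-2)d_k+\mu(n,k)$ points.*

*Proof.* Let $X$ be order-$N$ poised. Choose a linear form $\lambda$ with no zero on $X\setminus\{0\}$. Suppose that $\sum_{i=0}^{N-1}\lambda^iq_i$ vanishes on $X$, where the $q_i\in\mathcal H_k$ are not all zero. Let $j$ be the first index with $q_j\ne0$. Then $\sum_{i\ge j}\lambda^{i-j}q_i$ lies in $I_{k+N-1}$ and has degree-$k$ component $q_j$, contradicting Lemma 2.2. Hence $|X|\ge Nd_k$.

Now let $N$ be even. The principal lattices

$$
\mathcal L_j=\{(1,\beta):\beta\in\mathbb Z_{\ge0}^{n-1},\ \beta_1+\dots+\beta_{n-1}\le j\}
$$

are nested, and $\mathcal L_j$ is poised for $\mathcal H_j$. Let $X$ consist of the points $\pm tu$ with

$$
u\in\mathcal L_j,\qquad t\in\{1,\dots,(N+k-j)/2\},\qquad 1\le j\le k,\qquad j\equiv k\pmod 2,
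$$

together with $0$ if $k$ is even. The values $t\le N/2$ contribute $Nd_k$ points. The value $t=N/2+i$ contributes $2d_{k-2i}$ points when $k-2i\ge1$. This gives the stated total.

Let $p\in I_{k+N-1}$, and let $q$ be its part with the parity of $k$. Then $q\in I_{k+N-2}$ and $q_{[0]}=0$. Take $j$ as above, and assume inductively that $q$ has no terms of degree less than $j$. For $u\in\mathcal L_j$, we have $q(tu)=t^jg(t^2)$, where $g$ has degree at most $(N+k-j)/2-1$ and has $(N+k-j)/2$ roots. Thus $q_{[j]}(u)=g(0)=0$, and so $q_{[j]}=0$. Taking $j=k$ completes the proof. ∎

## 4 Lower bounds

In this section, we show that no sample set improves on Proposition 3.1. The idea is to fit the cycles and the boundaries of $I_{k+1}$ into one space without overlap. By (4), their total dimension is known, even though the two separate dimensions are not.

**Lemma 4.1.** *Suppose that $X$ satisfies (2) and that $\mathcal P_{k+1}$ interpolates on $X$. Put*

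$$
J=I_{k+1},\qquad G=\operatorname{span}\{x_ip:p\in J,\ 1\le i\le n\}.
$$

*Let $\theta=1$ if $0\in X$, and $\theta=0$ otherwise. Then the following hold.*

*(i) $I_k=\{0\}$ and $J\cap G=\{0\}$.*

*(ii) The sum $Z(J)+B(J)$ is direct, and it is a subspace of $Z(I_{k+2})$ of codimension*

$$
2^{n-1}\big(|X|+\theta-2m_k\big)+1-\varepsilon-\theta .\tag{5}
$$

*Proof.* (i) If $p\in I_k$ is nonzero and has degree $j$, then $x_1^{k-j}p$ violates (2). So $I_k=\{0\}$, and every nonzero element of $J$ has a nonzero component of degree $k+1$. By (2), no element of $G$ has such a component.

(ii) We have $Z(J)\subseteq J\otimes\Lambda$ and $B(J)\subseteq G\otimes\Lambda$, so the sum is direct by (i). Both summands are annihilated by $K$ and have coordinates in $I_{k+2}$. By (4) and the interpolation hypothesis,

$$
\dim\big(Z(J)\oplus B(J)\big)=2^n\dim J=2^n\big(\dim\mathcal P_{k+1}-|X|\big).\tag{6}
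$$

The space $Z(I_{k+2})$ is the kernel of the restriction map

$$
Z(\mathcal P_{k+2})=B(\mathcal P_{k+1})\oplus\mathbb R\omega\longrightarrow\Lambda^X .
$$

Since $\mathcal P_{k+1}$ interpolates on $X$, the image of $B(\mathcal P_{k+1})$ is $\prod_{x\in X}\operatorname{im}C(x)$. By (3), this product has dimension $2^{n-1}(|X|-\theta)$. Also by (3), the vector $\omega$ lies in $\operatorname{im}C(x)$ for every $x\ne0$, whereas $C(0)=0$. So the restriction map has rank $2^{n-1}(|X|-\theta)+\theta$. Lemma 2.4 now gives

$$
\dim Z(I_{k+2})=2^n\dim\mathcal P_{k+1}-2^nm_k+1-\varepsilon-2^{n-1}(|X|-\theta)-\theta .
$$

Subtracting (6) yields (5). ∎

**Theorem 4.2 (Minimal number of points).** *For all $n,k\ge1$, the least size of a set that is order-2 poised for $\nabla^k$ is $\mu(n,k)$. If $n\ge2$ and $k$ is even, then every such set of size $\mu(n,k)$ contains $0$.*

*Proof.* Proposition 3.2 with $N=2$ gives a set of this size.

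Conversely, let $X$ satisfy (2). Pass to a subset whose point evaluations on $\mathcal P_{k+1}$ form a basis for the span of all the evaluations at $X$. This leaves $I_{k+1}$ unchanged, so we may assume that $\mathcal P_{k+1}$ interpolates on $X$. The codimension (5) is nonnegative, and therefore

$$
2^{n-1}\big(|X|+\theta-2m_k\big)\ge\varepsilon+\theta-1 .
$$

There are three cases.

- If $\varepsilon+\theta=1$, then $|X|\ge2m_k-\theta=\mu(n,k)$.
- If $\varepsilon=\theta=1$, then the integer $|X|+1-2m_k$ is positive, so $|X|\ge2m_k=\mu(n,k)$.
- If $\varepsilon=\theta=0$, then $|X|\ge2m_k-2^{1-n}$. This gives $|X|\ge\mu(n,k)$ for $n=1$, and $|X|\ge\mu(n,k)+1$ for $n\ge2$. ∎

**Remark 4.3.** Let $X$ be the node set of a cubature rule of degree $2k+1$ for a centrally symmetric positive weight. Take $p\in I_{k+1}$, and let $q$ be its part in $\mathcal E_k$. Exactness and symmetry give $0=\int pq=\int q^2$, so $q=0$. Thus $X$ satisfies (2), and Möller's bound follows from Theorem 4.2.

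Next, we allow the sample set to change shape with $\Delta$ and to depend on the observed values. Some stability requirement is then needed, because an order-1 formula run with step $\Delta^2$ has error $O(\Delta^2)$ in exact arithmetic. We require tolerance of evaluation errors of size $\Delta^{k+2}$, which every formula in Definition 2.1 with $N=2$ has.

**Theorem 4.4 (Adaptive methods).** *Consider deterministic methods that, given $\Delta\in(0,1]$, adaptively choose $M$ points of $\overline B(0,\Delta)$, observe $f$ there with errors at most $\Delta^{k+2}$, and return an estimate of $\nabla^kf(0)$. Let $\mathcal F$ be the class of $\mathcal C^{k+2}$ functions whose partial derivatives of order at most $k+2$ are bounded by $1$ on $\overline B(0,1)$. A method with worst-case error $O(\Delta^2)$ on $\mathcal F$ exists if and only if $M\ge\mu(n,k)$.*

*Proof.* If $M\ge\mu(n,k)$, scale a minimal set into the unit ball and apply its formula.

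Suppose that $M<\mu(n,k)$. Let $\Delta y^1_\Delta,\dots,\Delta y^M_\Delta$ be the points chosen when every observation is $0$. Along some sequence $\Delta\to0$, each $y^i_\Delta$ converges to a point $y^i$. By Theorem 4.2, there is $p\in\mathcal P_{k+1}$ that vanishes at every $y^i$ and has $p_{[k]}\ne0$. Put

$$
\eta=\Delta+\max_i|p(y^i_\Delta)|,\qquad f(x)=c\,\eta^{-1}\Delta^{k+2}p(x/\Delta).
$$

Then $\eta\to0$ along the sequence. Since $\eta\ge\Delta$ and $\deg p\le k+1$, we have $\pm f\in\mathcal F$ for a small constant $c\in(0,1]$ that depends only on $p$. Both $f$ and $-f$ are consistent with the zero observations. For one of them, the error is at least

$$
\|\nabla^kf(0)\|=c\,\|\nabla^kp(0)\|\,\Delta^2/\eta ,
$$

which is not $O(\Delta^2)$. ∎

We close the section with partial Hessians. When $S$ has full row rank, the partial Hessian $\operatorname{Proj}_{S,\overline T}\nabla^2f(0)$ of [11] carries the same information as $\nabla^2f(0)\overline T$.

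**Theorem 4.5 (Partial Hessians).** *Let $T\in\mathbb R^{n\times r}$ have full column rank, with $1\le r<n$. The least size of a set that is order-2 poised for $f\mapsto(\nabla^2f)T$ is $(r+1)(2n-r)$. In particular, an order-2 Hessian-vector product takes exactly $4n-2$ points when $n\ge2$.*

*Proof.* After a linear change of variables, write $x=(z,y)\in\mathbb R^r\times\mathbb R^{n-r}$, with the columns of $T$ spanning the $z$-directions. By Lemma 2.2, the condition on $X$ is

$$
p_{[2]}\text{ depends only on }y,\quad\text{for all }p\in I_3.\tag{7}
$$

*Upper bound.* Let $\Pi\subset\mathbb R^r$ be poised for quadratic interpolation. Define

$$
Y=\{(z,e^1):z\in\Pi\}\cup\{(z,e^j):z\in\{0,e^1,\dots,e^r\},\ 2\le j\le n-r\}.
$$

Then $Y\cup(-Y)$ has $(r+1)(2n-r)$ points. If a cubic vanishes on this set, then its even part vanishes on $Y$. Write that part as $c+q(z)+\sum_jy_jb_j(z)+\tilde q(y)$, with $q,\tilde q$ quadratic forms and $b_j$ linear forms. The points with $y=e^1$ give $q=0$ and $b_1=0$. The remaining points give $b_j=0$ for $j\ge2$. So (7) holds.

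*Lower bound.* Let $X$ satisfy (7). Choose a linear form $\lambda(y)$ that is nonzero at the points of $X$ with $y\ne0$. Choose a linear form $\zeta(z)$ that is nonzero at the other points of $X\setminus\{0\}$. Let

$$
V=\operatorname{span}\{z_iz_j,\ z_iy_j,\ \lambda y_j\},\qquad 2\dim V=(r+1)(2n-r).
$$

Suppose that $|X|<2\dim V$. For each $t>0$, there is then a nonzero pair $(q_0,q_1)\in V^2$ such that $q_0+(\lambda+t\zeta)q_1$ vanishes on $X$. By (7), $q_0=\lambda u$ for a linear form $u(y)$.

Normalize $(u,q_1)$ to have norm one, and pass to a limit as $t\to0$. At the points with $y\ne0$, the limit satisfies $u+q_1=0$. At the points with $y=0$, we have $u=q_1=0$ for every $t$, and hence in the limit. So the limit is a nonzero pair with $u+q_1\in I_2$.

Applying (7) to $z_1(u+q_1)$ gives $u=0$. Applying (7) to $q_1$ gives $q_1=\lambda v$ for a linear form $v(y)$. By the choice of $\lambda$, the form $v$ vanishes on $X$. Applying (7) to $z_1v$ gives $v=0$, a contradiction. ∎

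## 5 Minimal poised sets and central symmetry

In this section, we determine the sets that attain Theorem 4.2. We use one standard fact from commutative algebra [8]. Let $R=\mathbb R[x_1,\dots,x_n]$, and let $\mathfrak w\subset R$ be a homogeneous ideal. The number of minimal relations of total degree $j$ among minimal generators of $\mathfrak w$ is $\dim\operatorname{Tor}^R_2(R/\mathfrak w,\mathbb R)_j$. Computed with the Koszul complex, this space is a subquotient of $(R/\mathfrak w)_{j-2}\otimes\Lambda^2$.

**Theorem 5.1 (Classification of minimal sets).** *Let $n\ge2$, and let $X\subset\mathbb R^n$ have $\mu(n,k)$ points. If $k$ is odd, assume that $0\notin X$. Then $X$ is order-2 poised for $\nabla^k$ if and only if $X=Y\cup(-Y)$, where $Y$ is poised for $\mathcal E_k$ and contains $0$ when $k$ is even.*

*Proof.* Sufficiency is Proposition 3.1. Suppose that $X$ is order-2 poised. By minimality, $\mathcal P_{k+1}$ interpolates on $X$. We use the notation of Lemma 4.1.

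**Step 1: generators.** By Theorem 4.2 and the hypothesis, $\varepsilon+\theta=1$. So the codimension (5) is zero, and $Z(I_{k+2})=Z(J)\oplus B(J)$. For every $p\in I_{k+2}$, we have $p\omega\in Z(I_{k+2})$. Taking $\Lambda^0$-components gives

$$
I_{k+2}=J\oplus G.\tag{8}
$$

Let $p_1,\dots,p_s$ be a basis of $J$. By (2), we can write

$$
p_i=w_i+g_i,\qquad w_i\in\mathcal H_{k+1},\quad g_i\in\mathcal P_{k-1}.
$$

The $w_i$ are linearly independent because $I_k=\{0\}$. Let $\mathfrak w$ be the ideal they generate.

Any $q\in\mathcal H_{k+2}$ agrees on $X$ with some $p\in\mathcal P_{k+1}$. Applying (8) to $q-p$ and taking components of degree $k+2$ shows that $q\in\mathfrak w$. Thus

$$
\mathcal H_{k+2}\subset\mathfrak w.\tag{9}
$$

**Step 2: relations.** By (9) and the fact quoted above, the minimal relations among the $w_i$ have total degree at most $k+3$. So all relations $\sum_ia_iw_i=0$ are generated by those in which the vector $a=(a_i)$ is homogeneous of degree $1$ or $2$. For such a relation, $\sum_ia_ip_i=\sum_ia_ig_i$, and this polynomial vanishes on $X$.

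- If $\deg a=1$, then it lies in $I_k=\{0\}$. So $\tilde a=a$ is a relation among the $p_i$.
- If $\deg a=2$, then it lies in $J$ and equals $\sum_ic_ip_i$ for a constant vector $c$. So $\tilde a=a-c$ is a relation among the $p_i$.

In both cases, $\tilde a(-x)=\pm\tilde a(x)$.

These vectors $\tilde a$ generate all relations among the $p_i$. Indeed, the top-degree part of a relation $b$ is a relation among the $w_i$. It is therefore a combination of the vectors $a$ with homogeneous coefficients. Subtracting the same combination of the $\tilde a$ lowers the degree of $b$, and we conclude by induction.

Consequently, if $b(x)$ is a relation among the $p_i$, then so is $b(-x)$.

**Step 3: parity.** Apply Step 2 to the trivial relation $p_jp_i-p_ip_j=0$. We obtain

$$
p_j(-x)\,p_i(x)=p_i(-x)\,p_j(x)\qquad\text{for all }i,j.
$$

The $p_j$ have no nonconstant common factor. Otherwise, by (9), its leading form would divide both $x_1^{k+2}$ and $x_2^{k+2}$. Hence $p_i(x)$ divides $p_i(-x)$. Comparing leading forms gives $p_i(-x)=(-1)^{k+1}p_i(x)$. By (8), the space $I_{k+2}$ is invariant under $x\mapsto-x$.

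**Step 4: symmetry.** Choose Lagrange polynomials $L_v\in\mathcal P_{k+1}$ for the points $v\in X$. By adjusting one of them, we may assume that $\sum_vL_v=1$. If $y\notin X$, then $L_v(y)\ne0$ for some $v$. Multiply $L_v$ by an affine function that vanishes at $v$ but not at $y$. The product lies in $I_{k+2}$ and is nonzero at $y$.

So $X$ is the common zero set of $I_{k+2}$, and Step 3 gives $X=-X$. Form $Y$ by choosing one point from each set $\{v,-v\}\subseteq X$. Then $|Y|=m_k$. An element of $\mathcal E_k$ that vanishes on $Y$ lies in $I_k=\{0\}$, so $Y$ is poised for $\mathcal E_k$. ∎

The restriction $n\ge2$ is needed, because in one variable any $k+1$ points with zero sum are minimal. The next example shows that the hypothesis for odd $k$ is also needed.

**Example 5.2.** Let $n=2$, $k=3$ and $\Gamma=\{-3,1,2\}\times\{-3,0,1,2\}$. Form $X$ by removing any one point from $\Gamma$ and adding the origin, so that $|X|=12=\mu(2,3)$.

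The tensor-product divided difference on $\Gamma$ has nonzero weights and annihilates $\mathcal P_4$. Thus every $p\in I_4$ vanishes on all of $\Gamma$. With $h(t)=t^3-7t+6$, the quartics vanishing on $\Gamma$ are spanned by $h(x_1)$, $x_1h(x_1)$, $x_2h(x_1)$ and $x_2h(x_2)$. Those that also vanish at $0$ are spanned by the last three, none of which has a cubic term. So $X$ is order-2 poised for $\nabla^3$, but $X\ne-X$.

We now return to Hessians. Recall from [11] that, for direction matrices $S$ and $\overline T$, the GSH samples the Minkowski sum $A\oplus A'$. Here $A$ consists of $0$ and the columns of $S$, and $A'$ consists of $0$ and the columns of $\overline T$. The GCSH samples this sum together with its reflection.

**Corollary 5.3 (Minimal order-2 sets for the Hessian).** *Let $n\ge2$ and $m=n(n+1)/2$.*

*(i) The smallest sets that are order-2 poised for $\nabla^2$ are exactly the sets $\{0,\pm y^1,\dots,\pm y^m\}$ for which the matrices $y^i(y^i)^\top$ form a basis of the symmetric matrices.*

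*(ii) No such set is order-1 poised for a directional derivative $\nabla^3f[u,u,u]$ with $u\ne0$.*

*Proof.* Item (i) is Theorem 5.1 with $k=2$.

For (ii), let $q_1,\dots,q_m\in\mathcal H_2$ be the basis with $q_i(y^j)=\delta_{ij}$. By Lemma 2.2, it suffices to find $p\in I_3$ with $p_{[3]}(u)\ne0$. If $u$ is parallel to some $y^i$, take $p=(u^\top x)\big(\sum_jq_j-1\big)$. Otherwise, choose $i$ with $q_i(u)\ne0$ and a linear form $\lambda$ with $\lambda(y^i)=0\ne\lambda(u)$, and take $p=\lambda q_i$. ∎

For invertible $S$ and $\overline T=-S$, the GCSH samples the $n^2+n+1$ points $0$, $\pm s^i$ and $s^i-s^j$. This familiar set (see [12]) is therefore minimal among all order-2 formulas.

The corollary answers two questions from [11].

- The GCSH sets obtained by reflecting the minimal GSH sets of [11] are not minimal for $n\ge2$. In the basis $S$, those GSH sets are $\{\beta\in\mathbb Z_{\ge0}^n:\sum_i\beta_i\le2\}$ and its translates by $-e^\ell$. Each meets its reflection in at most three points, so the union has at least $n^2+3n-1$ points.
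- A minimal order-2 set never provides a diagonal entry of $\nabla^3f(0)$ for free.

## 6 Conclusion

We have shown that an order-2 approximation of $\nabla^kf(x^0)$ takes exactly $\mu(n,k)$ function evaluations, for fixed formulas and for stable adaptive methods alike. Centering is thus always optimal. For $n\ge2$ and even $k$, it is also the only way to be optimal. We have also found the exact order-2 cost of any block of Hessian columns.

Two questions remain open. First, minimal sets that contain the point of interest are not classified for odd $k$, and Example 5.2 shows that they can be asymmetric.

Second, for even $N>2$, Proposition 3.2 determines the optimal size only up to a relative error $O(1/(Nn^2))$ for fixed $k$. If $N>k$ and complex points are allowed, then the $N$th roots of unity on the lines through $\mathcal L_k$ attain $Nd_k$, in the manner of [14]. Any improvement of the lower bound in that range must therefore use the fact that the sample points are real.
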